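# Finite-Sample Calibration of Scan Statistics from One Sample Path under Stationary Log-Concave Noise, with Application to CNV Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a critical value for a scan statistic from three order statistics of the scanned path. It controls the familywise error rate in finite samples whenever the noise is stationary and jointly log-concave and the signal is confined to a prescribed number of blocks. The marginal law and the dependence are otherwise arbitrary and unknown, and no mixing condition is imposed. Unless the noise is cyclically stationary, two end portions of the path are left untested.

A lattice inequality extends the guarantee to window sums of i.i.d. log-concave counts, and to the two-sample Poisson scan with an empirical time transformation. With $N$ blocks, of which a bounded number carry signal, the critical value exceeds the largest noise value by at most $O(1/\log N)$ times the noise range, plus a rounding allowance for counts. This order is optimal. For $n$ i.i.d. light-tailed counts and windows of length $\log^3 n\ll w\ll n$, a suitably tuned level-$\alpha$ rule agrees on the extreme-value scale with the oracle critical value of size $1-e^{-\alpha}$.

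## 1 Introduction

A scan test moves a window along a sequence and rejects when the largest window statistic is too high. The right threshold depends on the tail of the noise and on the dependence between windows. In applications such as copy number variation (CNV) detection, both are uncertain and only one path is observed.

Duwage and Wu (2026) proposed reading the threshold from that one path. They transform a case sample by the empirical distribution function of a control sample. They then fit a generalized extreme value (GEV) distribution and an extremal index to the sliding-window counts. Their limit theorem concerns the oracle transformation, and the fitted threshold is assessed by simulation. This leaves a basic question. Can a path certify a threshold for its own maximum, in finite samples, when neither its marginal law nor its dependence is known?

Earlier methods give up one of these requirements.

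- Tail extrapolation (Weissman 1978; Drees 2003) is asymptotic and assumes independence or mixing. Bayer, Seljak and Robnik (2021) obtain approximate significance levels from the observed peak heights.
- Permutation scans (Arias-Castro et al. 2018) require exchangeability.
- Phase randomization is exact for circular Gaussian noise (Chan 1997). Enikeeva et al. (2020) treat Gaussian noise with known covariance. A recent preprint (arXiv:2612.38403) uses gaps below the maximum for Gaussian noise with known variance bounds.
- Köhne and Mies (2025) allow non-Gaussian noise, with asymptotic guarantees under weak dependence.

The closest antecedent of our rule is the tolerance limit of Hanson and Koopmans (1964), which extrapolates two order statistics of an i.i.d. sample with increasing hazard rate. Ratios of a gap to a range go back to Dixon (1950).

We show that stationarity and joint log-concavity are enough. The class includes all stationary Gaussian sequences, even with long memory, as well as moving averages of log-concave innovations and stationary Gibbs laws with convex potentials. One formula is valid for all of them. It controls false reports in the presence of signals of any size and sign, provided they occupy at most a prescribed number of blocks. In the noncyclic case the two ends of the path are not tested.

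The proof averages two paths. One has an outlying maximum at a given place. The other is a typical path, shifted so that it is moderately high at that place. In their average the place is among the highest few, which stationarity makes improbable. Log-concavity then forces the outlier to be less probable still. Combining a rare set with a typical one in this way is in the spirit of Borell (1974).

Section 2 gives the procedure and its finite-sample validity. Section 3 studies power and limiting size. Section 4 treats the two-sample Poisson model, and Section 5 discusses limitations.

## 2 Methodology

### 2.1 Problem formulation

Let $S=(S_1,\dots,S_n)$ be the observed window statistics. Let $Z$ be the values they would take without a signal, defined on the same probability space.

Divide the indices into $N$ consecutive blocks of length $b$, so that $n=Nb$. A block is *altered* if $S$ and $Z$ differ somewhere in it. For a given integer $K\ge0$, let $\mathcal K$ be the event that at most $K$ blocks are altered. The alterations may depend on $Z$. Under the null hypothesis $S=Z$, so $\mathcal K$ always holds.

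Group the blocks into $g$ consecutive *sections* of $s$ blocks each. We consider two designs.

- **Cyclic design.** The law of $Z$ is invariant under cyclic shifts. Here $g=1$ and every block is tested.
- **Linear design.** The vectors $(Z_i)_{i\in I}$ and $(Z_{i+d})_{i\in I}$ have the same law whenever both are defined. Here $g\ge5$ and the blocks of sections $3,\dots,g-2$ are tested.

**Definition 1.** Let $\varepsilon\ge0$. A random vector $Z$ in $\mathbb R^n$ is *$\varepsilon$-log-concave* if
$$
P(Z\in E)\ge P(Z\in B)^{1-\gamma}P(Z\in A)^{\gamma}\tag{1}
$$
for every $\gamma\in(0,1)$ and all Borel sets with $E\supset(1-\gamma)B+\gamma A+[-\varepsilon,\varepsilon]^n$.

Taking cylinder sets shows that subvectors inherit the property. The following result is due to Prékopa (1971) and Borell (1974).

**Lemma 1.** A random vector with a log-concave density is $0$-log-concave, and so is each of its affine images.

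### 2.2 Log-concavity of sliding-window counts

Counts have no density, so Lemma 1 does not apply to them. We show that they satisfy (1) with $\varepsilon=1$, whatever the window length.

Write $\operatorname{Ent}$ for Shannon entropy. For $D=2$, the next lemma is Theorem 8 of Gozlan et al. (2021), an entropic form of an inequality of Klartag and Lehec (2019). We need arbitrary weights. Iglesias, Yepes Nicolás and Zvavitch (2020) give weighted lattice inequalities in which the coordinates are rounded separately, whereas we will round them together.

**Lemma 2.** Let $X$ and $Y$ be bounded, integer-valued, nondecreasing functions of one random variable. If $\gamma=p/D$ with integers $0<p<D$, then
$$
\frac1D\sum_{r=0}^{D-1}\operatorname{Ent}\Big(\Big\lfloor(1-\gamma)X+\gamma Y+\frac rD\Big\rfloor\Big)\ge(1-\gamma)\operatorname{Ent}(X)+\gamma\operatorname{Ent}(Y).
$$

*Proof.* Let $f_1,\dots,f_D$ consist of $D-p$ copies of $X$ and $p$ copies of $Y$. Let $T$ be their sum, with smallest value $\tau_0$ and largest value $\tau_1$.

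Each $f_l$ is a nondecreasing function of $T$. We can therefore give each integer $\tau\in(\tau_0,\tau_1]$ one of $D$ colors so that, up to a constant, $f_l$ counts the integers of color $l$ in $(\tau_0,T]$. Also color $(\tau_0-D,\tau_0]$ and $(\tau_1,\tau_1+D]$, using every color once in each.

Let $\pi(\tau)$ be the next integer with the color of $\tau$. Then $\pi$ is a bijection from the integers in $(\tau_0-D,\tau_1]$ to those in $(\tau_0,\tau_1+D]$, and $\pi(\tau)>\tau$. With $\eta(x)=-x\log x$,
$$
\sum_{l=1}^D\operatorname{Ent}(f_l)=\sum_\tau\eta\big(P\{\tau\le T<\pi(\tau)\}\big).
$$

Suppose $\tau<\tau'$ and $\pi(\tau)>\pi(\tau')$. The two intervals are then nested. Exchanging their right endpoints preserves the sum of the two probabilities and places both new values between the old ones. Since $\eta$ is concave, the right side does not decrease.

Finitely many exchanges lead to the increasing bijection $\pi(\tau)=\tau+D$. For this bijection the right side equals $\sum_{r=0}^{D-1}\operatorname{Ent}(\lfloor(T+r)/D\rfloor)$. ∎

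**Lemma 3.** Let $\psi$ be convex on an interval of nonnegative integers and infinite outside it. Let $(G_1,\dots,G_n)$ have mass function proportional to $\exp\{-\sum_i\psi(x_i)\}$ on $\{\sum_i x_i=m\}$. Then, for any $w\le n$, the vector of cyclic window sums
$$
Z_i=G_i+\dots+G_{i+w-1}\qquad(\text{indices modulo }n)\tag{2}
$$
is $1$-log-concave.

*Proof.* Let $\nu$ be the law of the partial sums $H=(H_0,\dots,H_n)$, where $H_0=0$ and $H_n=m$. Assume that $A$ and $B$ have positive probability, and first let $\gamma=p/D$ be rational.

Let $X$ and $Y$ have the laws of $H$ given $Z\in B$ and given $Z\in A$, respectively. Generate them coordinate by coordinate. At step $i$, apply the quantile functions of $X_i$ given $X_{<i}$ and of $Y_i$ given $Y_{<i}$ to the same fresh uniform variable. Define
$$
Q^{(r)}_i=\lfloor(1-\gamma)X_i+\gamma Y_i+r/D\rfloor,\qquad r=0,\dots,D-1.
$$

The vector $Q^{(r)}_{<i}$ is a function of $(X_{<i},Y_{<i})$, so
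$$
\operatorname{Ent}(Q^{(r)})\ge\sum_i\operatorname{Ent}\big(Q_i^{(r)}\mid X_{<i},Y_{<i}\big).
$$
Applying Lemma 2 conditionally and using the chain rule gives
$$
\frac1D\sum_r\operatorname{Ent}(Q^{(r)})\ge(1-\gamma)\operatorname{Ent}(X)+\gamma\operatorname{Ent}(Y).
$$

Next, put $d_i=(1-\gamma)(X_i-X_{i-1})+\gamma(Y_i-Y_{i-1})$. Each increment $Q_i^{(r)}-Q_{i-1}^{(r)}$ equals $\lfloor d_i\rfloor$ or $\lceil d_i\rceil$. Their average over $r$ is $d_i$, because $\sum_r\lfloor z+r/D\rfloor=Dz$ when $Dz$ is an integer. Convexity now gives
$$
\frac1D\sum_r\psi\big(Q_i^{(r)}-Q_{i-1}^{(r)}\big)\le(1-\gamma)\psi(X_i-X_{i-1})+\gamma\psi(Y_i-Y_{i-1}).
$$

Together, the last two displays bound the average relative entropy:
$$
\frac1D\sum_r\operatorname{KL}(Q^{(r)}\|\nu)\le(1-\gamma)\operatorname{KL}(X\|\nu)+\gamma\operatorname{KL}(Y\|\nu)
=-\log\big\{P(Z\in B)^{1-\gamma}P(Z\in A)^\gamma\big\}.
$$

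All rounding errors in $Q^{(r)}$ lie in $(r/D-1,r/D]$. Each window sum is a difference of two partial sums plus a constant. Hence the vector of window sums of $Q^{(r)}$ lies in $E$, and $\operatorname{KL}(Q^{(r)}\|\nu)\ge-\log P(Z\in E)$. This proves (1) for rational $\gamma$.

For irrational $\gamma$, restrict $A$ and $B$ to the finite support of $Z$. A support point at sup-distance more than $1$ from $(1-\gamma)B+\gamma A$ remains so for nearby rational weights. Thus (1) follows by taking a limit. ∎

### 2.3 A finite-sample extreme value theorem

For a vector $x$, let $M_c(x)$ and $L_c(x)$ be its maximum and minimum in block $c$. Order the block maxima as $M_{(1)}\ge M_{(2)}\ge\cdots$. Define the reference level
$$
R_k(x)=\min_{\text{sections}}\ \{\text{the $k$th largest } L_c(x)\text{ in the section}\}.
$$

Fix $\alpha\in(0,1)$, and choose integers $j$ and $k$ with
$$
j\ge\max(K,1),\qquad J:=j+3K,\qquad J/\alpha<k\le s-4K.
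$$
Let $t>0$ solve
$$
J(1+t)(tk)^{-t/(1+t)}=\alpha.\tag{3}
$$
In terms of $\gamma=t/(1+t)$, the logarithm of the left side is
$$
\log J-\gamma\log k-\gamma\log\gamma-(1-\gamma)\log(1-\gamma).
$$
This is concave, exceeds $\log\alpha$ at $\gamma=0$, and is below $\log\alpha$ at $\gamma=1$. The solution therefore exists and is unique. The same expression shows that, for fixed $\alpha$,
$$
t\log k=\log(J/\alpha)+o(1)\qquad\text{if }\ \log^2(J/\alpha)=o(\log k).\tag{4}
$$

The critical value is
$$
\boxed{\ \widehat u=M_{(j+1)}(S)+t\,\big\{M_{(K+1)}(S)-R_{k+3K}(S)\big\}+2\varepsilon(1+t).\ }\tag{5}
$$

**Theorem 1.** In either design, if $Z$ is $\varepsilon$-log-concave, then
$$
P\big(\mathcal K\cap\{Z_i>\widehat u\text{ for some tested }i\}\big)\le\alpha.
$$
In particular, rejecting when a tested $S_i$ exceeds $\widehat u$ gives a level-$\alpha$ test. If $\mathcal K$ holds almost surely, then with probability at least $1-\alpha$ every tested window with $S_i>\widehat u$ has $S_i>Z_i$.

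*Proof.* Put $\gamma=t/(1+t)$ and $q=\gamma\alpha$. Equation (3) gives $J/(kq)=(tk)^{-(1-\gamma)}$, and hence
$$
J\Big(\frac J{kq}\Big)^t=J(tk)^{-\gamma}=\alpha-q.\tag{6}
$$

*Step 1: removing the signal.* Changing $K$ entries of a list moves each order statistic by at most $K$ ranks. Thus, on $\mathcal K$,
$$
\widehat u\ge M_{(j+K+1)}(Z)+tW+2\varepsilon(1+t),\qquad W:=M_{(2K+1)}(Z)-R_k(Z).\tag{7}
$$
Choose a nonrandom $v$ with $P(W<v)\le q\le P(W\le v)$, and put $\delta=tv+2\varepsilon(1+t)$. It suffices to prove
$$
\sum_{c\text{ tested}}P\big\{M_c(Z)>M_{(j+K+1)}(Z)+\delta\big\}\le\alpha-q.\tag{8}
$$

Let $Z'=Z$ in the cyclic design. In the linear design, let $Z'$ be the restriction of $Z$ to sections $2,\dots,g-1$. For a tested block $c$, define the following sets of vectors indexed like $Z'$, with order statistics computed within that index set:
$$
\begin{aligned}
B_c&=\{x:M_c(x)>M_{(j+K+1)}(x)+\delta\},\\
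A_c&=\{y:L_c(y)\ge M_{(2K+1)}(y)-v\},\\
E_c&=\{z:M_c(z)>M_{(J+1)}(z)\}.
\end{aligned}
$$
Discarding blocks can only lower the order statistics, so each defining inequality survives restriction. In particular, the $c$th term of (8) is at most $P(Z'\in B_c)$.

*Step 2: a lower bound for $A_c$.* When $W\le v$, at least $k$ blocks $c'$ in the section of $c$ satisfy $L_{c'}(Z)\ge M_{(2K+1)}(Z)-v$. Some fixed $c'$ in that section therefore satisfies this inequality with probability at least $kq/s$.

Shift the index set of $Z'$ by $c'-c$ blocks. In the linear design the shifted set is still observed, because $|c'-c|<s$. Restriction and stationarity give
$$
P(Z'\in A_c)\ge kq/s.\tag{9}
$$

*Step 3: upper bounds for $E_c$.* Put $e_c=P(Z'\in E_c)$. We claim that
$$
\sum_{c\text{ tested}}e_c\le J,\qquad e_c\le J/s.\tag{10}
$$
The first bound holds because at most $J$ block maxima exceed $M_{(J+1)}$. In the cyclic design the $e_c$ are equal, which gives the second.

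In the linear design, fix $r\in\{1,\dots,s\}$ and restrict $Z'$ to the $s$ consecutive blocks of which $c$ is the $r$th. By stationarity, $e_c$ is at most the probability that the maximum of block $r$ exceeds the $(J+1)$th largest block maximum of the first section. Summing over $r$ gives $se_c\le J$.

*Step 4: averaging two paths.* Let $x\in B_c$ and $y\in A_c$, and let $z$ be within sup-distance $\varepsilon$ of $(1-\gamma)x+\gamma y$. Put
$$
a=(1-\gamma)M_{(j+K+1)}(x)+\gamma M_{(2K+1)}(y)+\varepsilon.
$$
Outside the $j+K$ highest blocks of $x$ and the $2K$ highest blocks of $y$, every entry of $z$ is at most $a$. Hence $M_{(J+1)}(z)\le a$.

Evaluating $z$ where $x$ is largest in block $c$ gives
$$
M_c(z)\ge(1-\gamma)M_c(x)+\gamma L_c(y)-\varepsilon>a+(1-\gamma)\delta-\gamma v-2\varepsilon=a.
$$
Thus $z\in E_c$, and (1) applies to $Z'$. Combining it with (9) and (10),
$$
P(Z'\in B_c)\le e_c\Big(\frac{se_c}{kq}\Big)^t\le e_c\Big(\frac J{kq}\Big)^t.
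$$
Summing over $c$ and using (6) proves (8). ∎

**Remark 1.** The theorem can be applied conditionally, so it covers arbitrary mixtures of admissible laws, including laws with random location and scale. Conditioning on the total in Lemma 3 covers i.i.d. counts with any log-concave mass function. Examples are Poisson, binomial and negative binomial counts, the last with shape at least one.

**Remark 2.** The usual extreme-value assumptions cannot replace the shape assumption in finite samples. Consider i.i.d. noise with law $(1-1/n)N(0,1)+(1/n)N(a,1)$. This law is in the Gumbel domain of attraction. With probability at least $1/e$, exactly one observation comes from the second component. A test of level $\alpha$ for all such noise therefore has power at most $e\alpha$ against a uniformly placed spike in standard normal noise, however high the spike.

**Algorithm 1 (single-path calibration).**

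1. Choose the design and $b,K,j,k$. Set $\varepsilon=0$ for log-concave noise and $\varepsilon=1$ for the counts of Lemma 3.
2. Solve (3) for $t$.
3. Compute the block maxima and minima, and evaluate (5).
4. Report the tested windows with $S_i>\widehat u$, merging those that overlap.

Once $t$ is known, this takes $O(n)$ operations and no resampling.

### 2.4 Calibration by peaks

For long blocks, the minimum is a needlessly low reference value. When $\varepsilon=0$ it can be replaced.

Call $i$ a *peak* of $x$ if $x_i>x_l$ for every other index $l$ with $|l-i|<b$. Any $b$ consecutive indices contain at most one peak. The *peak rule* is (5) with $L_c$ replaced by
$$
L_c^*=\begin{cases}M_c,&\text{if block $c$ contains a peak},\\-\infty,&\text{otherwise}.\end{cases}
$$
It reports the tested peaks of $S$ that exceed $\widehat u$.

**Theorem 2.** In the linear design, if $Z$ is $0$-log-concave, then the peak rule satisfies
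$$
P\big(\mathcal K\cap\{\text{some tested peak of }Z\text{ exceeds }\widehat u\}\big)\le\alpha.
$$

*Proof.* On $\mathcal K$, at most $3K$ of the values $L_c^*$ are affected by the signal. So (7) still holds, with $W$ possibly infinite. If $v=\infty$, the probability in question is at most $P(W<\infty)\le q$. Assume that $v$ is finite.

Call a set *$r$-small* if it is covered by $r$ intervals of $b$ consecutive indices. For a tested index $i$, define
$$
\begin{aligned}
B_i&=\{x: i\text{ is a peak and }\{l:x_l\ge x_i-tv\}\text{ is $(j+K)$-small}\},\\
A_i&=\{y: i\text{ is a peak and }\{l:y_l>y_i+v\}\text{ is $2K$-small}\},\\
E_i&=\{z: i\text{ is a peak and }\{l:z_l\ge z_i\}\text{ is $J$-small}\}.
\end{aligned}
$$
These properties survive restriction to an interval containing $i$. By (7), the probability in the theorem is at most $q+\sum_iP(Z'\in B_i)$.

Step 2, applied to the $sb$ indices of a section, gives $P(Z'\in A_i)\ge kq/(sb)$.

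In any vector, at most $J$ indices have the property defining $E_i$. Indeed, all of them lie in the $J$ intervals supplied by the lowest one, and each interval holds at most one peak. Step 3 therefore gives $\sum_iP(Z'\in E_i)\le J$ and $P(Z'\in E_i)\le J/(sb)$.

Finally, convex combinations preserve a common peak, and $(1-\gamma)t=\gamma$. Hence $(1-\gamma)B_i+\gamma A_i\subset E_i$. As in Step 4, (1) and (6) give $\sum_iP(Z'\in B_i)\le\alpha-q$. ∎

## 3 Power and Size Results

### 3.1 The detection margin

Let $M^0$ and $m^0$ be the largest and smallest values of $Z$ in the unaltered blocks. In the cyclic design, a threshold that avoids false reports must be at least $M^0$. The next result measures how far above $M^0$ one has to go.

**Theorem 3.**

(a) On $\mathcal K$, the critical value of Algorithm 1 satisfies
$$
\widehat u\le M^0+t(M^0-m^0)+2\varepsilon(1+t).
$$
If $\alpha,g,j,K$ are fixed and $k=s-4K\to\infty$, then $t\sim\log(J/\alpha)/\log N$.

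(b) Let $b=1$, let $Z$ be i.i.d. standard exponential, and fix $a\in(0,1)$. There is an alternative with one altered entry that exceeds $M^0$ by at least
$$
(1+o_P(1))\,\frac{a\log(1/\alpha)}{\log N}\,(M^0-m^0),
$$
and against which every level-$\alpha$ test has power at most $\alpha^{1-a}$.

*Proof.* (a) Since $j\ge K$, both $M_{(j+1)}(S)$ and $M_{(K+1)}(S)$ are at most $M^0$. Each section has at least $s-K\ge k+3K$ unaltered blocks, so $R_{k+3K}(S)\ge m^0$. The asymptotic formula follows from (4).

(b) Obtain $S$ by raising the largest entry of $Z$ by $x=a\log(1/\alpha)$. This map is injective and is a piecewise translation. The density of $S$ is therefore at most $e^x$ times that of $Z$, and the power is at most $\alpha e^x=\alpha^{1-a}$. The altered entry exceeds $M^0$ by at least $x$, and $(M^0-m^0)/\log N\to1$ in probability. ∎

With $K=j=1$, the constant in (a) is $\log(4/\alpha)$. Thus the order $1/\log N$ is optimal over the class, and the constant is asymptotically optimal as $\alpha\to0$.

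### 3.2 Limiting size in the Gumbel domain

Suppose that, for each fixed $N$, the block maxima converge jointly to independent standard Gumbel variables as $b\to\infty$, after a common affine normalization. The law of $Z$ may depend on $b$.

This is the standard block-maxima assumption. It holds for a strongly mixing stationary sequence whose normalized maximum has limit $\exp(-\theta e^{-x})$, for any extremal index $\theta\in(0,1]$ (Leadbetter, Lindgren and Rootzén 1983, Chapter 3).

**Theorem 4.** Under this assumption, let $S=Z$ have almost surely distinct entries. Use the peak rule in the linear design, with $K=0$, $j=1$ and fixed $g$. The rejection probability tends to $(1-4/g)\alpha$ as $b\to\infty$, then $s\to\infty$, then $k\to\infty$. The first limit may be taken as either an upper or a lower limit. Log-concavity is not required.

*Proof.* The rule rejects exactly when the overall maximum is tested and
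$$
M_{(1)}-M_{(2)}>t(M_{(1)}-R_k).
$$
We have $L_c^*\le M_c$, with equality whenever $M_c$ exceeds the maxima of the adjacent blocks. The rejection event is thus sandwiched between two affine-invariant events determined by the block maxima. Their boundaries are null sets for independent Gumbel variables, so we may pass to that model as $b\to\infty$.

Let $s\to\infty$. With probability tending to one, the $k$ highest blocks of each section exceed their neighbors, and the two events then coincide. After subtracting $\log s$, the block maxima in the sections converge to $g$ independent Poisson processes with intensity $e^{-x}\,dx$.

In this limit, $M_{(1)}-M_{(2)}$ is standard exponential. The section containing the maximum is uniform and independent of this gap. Finally, as $k\to\infty$, we have $(M_{(1)}-R_k)/\log k\to1$ in probability and $t\log k\to\log(1/\alpha)$. ∎

So the correct limiting size is reached, apart from the untested fraction, without estimating an extremal index.

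### 3.3 Equivalence with the oracle threshold

For sliding-window sums, Algorithm 1 recovers an oracle threshold with explicit tuning, even when signals are present.

**Theorem 5.** Let $G_1,G_2,\dots$ be i.i.d. with a fixed law having mean $\mu$, variance $\sigma^2>0$ and a finite moment generating function near zero. Let $Z$ be given by (2). Use Algorithm 1 in the cyclic design, with $\varepsilon=1$ and fixed $\alpha$. Put $T=n/w$ and $\ell=\log T$, and assume
$$
T\to\infty,\qquad w/\log^3n\to\infty,\qquad b\asymp w/\sqrt\ell,\qquad\log k\asymp\ell^{7/8},
$$
$$
j\to\infty,\qquad K=o(j),\qquad\log j=o(\ell^{1/8}),\qquad P(\mathcal K)\to1.
$$
Let $\beta>1$ solve $T\beta\varphi(\beta)=1$, where $\varphi$ is the standard normal density. Then
$$
\frac{\widehat u-w\mu}{\sigma\sqrt w}=\beta+\frac{\log(1/\alpha)+o_P(1)}\beta.\tag{11}
$$
The $e^{-\alpha}$-quantile of $\max_iZ_i$ has the same expansion, and $P(\max_iZ_i>\widehat u)\to1-e^{-\alpha}$.

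*Proof.* Let $\xi(r)=\mathbb B(r+1)-\mathbb B(r)$, where $\mathbb B$ is standard Brownian motion. We use three classical facts (Leadbetter, Lindgren and Rootzén 1983, Chapter 12; Piterbarg 1996):

1. For fixed $r>0$, $P(\sup_{[0,r]}\xi>u)\sim ru\varphi(u)$ as $u\to\infty$.
2. For fixed $A>0$, $P(\sup_{[0,A/u^2]}\xi>u)\sim\mathcal H(A)\varphi(u)/u$, where $\mathcal H(A)/A\to1$ as $A\to\infty$.
3. The variable $\beta(\sup_{[0,T]}\xi-\beta)$ converges in law to the standard Gumbel distribution.

*Gaussian approximation.* Standardize all window statistics by $w\mu$ and $\sigma\sqrt w$. Note that $\beta^2\sim2\ell$.

Komlós, Major and Tusnády (1976) approximate the centered partial sums by a Brownian motion with uniform error $O_P(\log n)$. In our units this error is $o_P(1/\beta)$, and so is the oscillation of $\xi$ between consecutive grid points. Windows that wrap around are uniformly $O_P(1)$, so they do not affect the diverging order statistics below.

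We may therefore replace the blocks of $Z$ by the restrictions of $\xi$ to the $N$ intervals of length $h=b/w\asymp\ell^{-1/2}$ that tile $[0,T]$.

*Counting high blocks.* Let $C(u)$ be the number of these intervals on which $\xi$ exceeds $u$, and put $m(u)=Tu\varphi(u)$. For $u\sim\beta$ we have $hu^2\to\infty$. Covering each interval by pieces of length $A/u^2$ and using fact 2 gives
$$
EC(u)\le(1+o(1))m(u).\tag{12}
$$

For a lower bound, fix $r$ and take $\lfloor T/(r+1)\rfloor$ intervals of length $r$ separated by unit gaps. The number of them containing an exceedance is at most $C(u)$. This number is binomial, and by fact 1 its mean is asymptotic to $m(u)r/(r+1)$. Since $r$ is arbitrary, this and (12) show that
$$
C(u)/m(u)\to1\ \text{ in probability whenever }u\sim\beta\text{ and }m(u)\to\infty.\tag{13}
$$
Also, for $y=o(\ell)$,
$$
\log m(\beta-y/\beta)=y+O\{(y^2+|y|)/\ell\}.\tag{14}
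$$

*The three order statistics.* On $\mathcal K$, ranks move by at most $K=o(j)$. Hence (13) and (14) give
$$
M_{(j+1)}(S)=\beta-\{\log j+o_P(1)\}/\beta.
$$
Next, $M_{(K+1)}(S)$ lies between $M_{(j+1)}(S)$ and $M_{(1)}(Z)$. By fact 3,
$$
M_{(K+1)}(S)=\beta+O_P(\log j)/\beta.
$$

By (13) and (14), a block maximum of rank $k(1+o(1))$ equals $\beta-\{\log k+O_P(\ell^{3/4})\}/\beta$. The reflection principle and a union bound show that the largest oscillation within a block is $O_P(\sqrt{h\log N})=O_P(\ell^{3/4}/\beta)$. The same expansion therefore holds for block minima:
$$
R_{k+3K}(S)=\beta-\{\log k+O_P(\ell^{3/4})\}/\beta.
$$

*Conclusion.* By (4), $t\log k=\log(J/\alpha)+o(1)$ and $t\ell^{3/4}\to0$. The rounding allowance is $o(1/\beta)$ in standardized units. Substituting in (5) and using $J/j\to1$ gives (11). The remaining claims follow from fact 3. ∎

For $\alpha=0.05$, the limiting size is $0.0488$.

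## 4 Application to Copy Number Variation Detection

Following Shen and Zhang (2012) and Duwage and Wu (2026), model the control and case reads as independent Poisson processes on $[0,1]$ with intensities $\lambda_0$ and $\lambda_1$. Suppose that $\lambda_1=\rho\lambda_0$ outside a set $\mathcal A$ of copy number changes. The baseline $\lambda_0$, the constant $\rho>0$ and the set $\mathcal A$ are all unknown.

Let $\widehat F_X$ be the empirical distribution function of the $n_0$ control reads. Let $G_i$ count the case reads that $\widehat F_X$ maps to $(i-1)/n_0$. Keep the first $n=Nb\le n_0$ counts, and let $S$ be their cyclic window sums of length $w$. Apart from the windows that wrap around, these are the empirically transformed sliding-window counts of Duwage and Wu, with window size $w/n_0$.

Let $\mathcal K'$ be the event that at most $K$ blocks contain a window meeting $\mathcal A$.

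**Corollary 1.** Apply Algorithm 1 in the cyclic design with $\varepsilon=1$.

(a) For every baseline, every $\rho$ and every admissible tuning, which may depend on $n_0$,
$$
P\big(\mathcal K'\cap\{\text{a window disjoint from }\mathcal A\text{ is reported}\}\big)\le\alpha.
$$

(b) Suppose that $\rho$ is fixed, that the tuning is deterministic and satisfies the conditions of Theorem 5, and that $P(n_0\ge n)\to1$ and $P(\mathcal K')\to1$. Then (11) holds with $\mu=\rho$ and $\sigma^2=\rho(1+\rho)$.

*Proof.* Construct a Poisson process with intensity $\rho\lambda_0$ that is independent of the control and agrees with the case process outside $\mathcal A$. Let $Z$ be its window counts. Then $S_i=Z_i$ for windows disjoint from $\mathcal A$, and $\mathcal K'\subset\mathcal K$.

Given the two totals, all interlacings of this process with the control are equally likely. Given also their sum, its first $n$ gap counts are uniform on the nonnegative integer vectors with that sum. Lemma 3 with $\psi=0$ and Theorem 1 now give (a).

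In the time scale $\int_0^\cdot\lambda_0$, the control and the constructed process have rates $1$ and $\rho$. Extend both to the half-line. The gap counts are then i.i.d. geometric, with mean $\rho$ and variance $\rho(1+\rho)$. On $\{n_0\ge n\}$ the first $n$ of them are unchanged by the extension, so Theorem 5 gives (b). ∎

Thus the empirical transformation inflates the Poisson variance by the factor $1+\rho$, and the rule absorbs this automatically.

## 5 Summary and Discussion

Under stationarity and joint log-concavity, one sample path determines a valid finite-sample threshold for its own maximum. Neither a GEV fit nor an extremal index is needed. The guarantee survives signals confined to a prescribed number of blocks, and it covers the empirically transformed two-sample scan. The detection margin has the optimal order over the class. Under the conditions of Theorem 5, the threshold agrees with an oracle threshold on the extreme-value scale.

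The cost of this generality decreases only logarithmically. At $\alpha=0.05$ and $J=4$, equation (3) gives $t\approx2.6$, $0.79$ and $0.45$ for $k=10^3$, $10^5$ and $10^7$. The rule is therefore meant for long scans with sparse signals and uncertain noise. With a few hundred blocks and a trusted Poisson model, permutation calibration is preferable.

Two questions remain. One is the smallest valid value of $t$ at each finite $k$. The other is whether the end sections of the linear design can be tested at no extra cost.
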